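# Recoil: Asynchronous Pipeline Parallel Training Without Weight Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

In an asynchronous pipeline, a layer's weights change between its forward and backward passes. PipeDream stores the forward weights, and PipeMare estimates them. We show that a backward pass that cannot have these weights exactly should aim past them. The reason is that the resulting gradient error obeys a one-sided bound that is independent of depth, although its size can grow linearly with depth. This leads to Recoil, a correction that stores no weight copies. For smooth nonconvex networks with curvature $\lambda$ and delays at most $\tau$, gradient descent with Recoil converges at any depth whenever the step size is below $2(\sqrt{\tau+1}-\sqrt\tau)^2/\lambda$. This threshold is exactly optimal among memoryless linear corrections, and it is within a factor $\pi$ of the limit for full weight stashing. In contrast, PipeMare's correction loses a factor $\Omega(P/\log P)$ on a $P$-stage pipeline in the worst case. Tuned for speed, Recoil is at most $O(\sqrt P)$ times slower than stashing on linearized ReLU networks, which is optimal among memoryless corrections up to a factor $\sqrt{\log P}$.

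## 1 Introduction

An asynchronous pipeline updates its weights while other minibatches are in flight. Backpropagation therefore runs forward with one weight vector $u$ and backward with another, $v$. Yang et al. [1] write $\nabla f(u,v)$ for the result. They model it by a scalar affine function with curvature $\lambda$ and a free sensitivity $\Delta$ to the discrepancy $v-u$.

With delay $\tau$ and $v=u$, their model is stable up to step size $\frac2\lambda\sin\frac{\pi}{4\tau+2}$. With no correction and $\Delta>0$, it loses stability at a step size of at most $2/(\Delta\tau)$. Their method, PipeMare, therefore spends one buffer on an estimate of $u$, where PipeDream [2] spends $\tau$ buffers to store it.

Both methods aim at $v=u$. But $\nabla f(u,v)$ comes from the chain rule, and errors on the two sides of $u$ need not be equally harmful. So we ask: *if the backward pass cannot have the forward weights exactly, should it aim at them at all?* We make the following contributions.

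- In Section 2, we set up pipelined backpropagation for multilayer networks with an arbitrary linear correction.
- In Section 3, we show that the discrepancy error is one-sided, and use this to design **Recoil**. Its step size threshold depends on neither $\Delta$ nor depth. Its iteration complexity scales as $\Delta^{2/3}$ in general and as $\Delta^{1/2}$ on linearized networks.
- In Section 4, we prove lower bounds. They separate Recoil from PipeMare by a polynomial factor in depth, show that Recoil's threshold is exact, and show that both of its ingredients are necessary.

### 1.1 Related Work

**Stashing and prediction.** Ilin and Richtárik [3] analyze a randomized version of PipeDream, in which there is no discrepancy. PipeDream-2BW [4] and PACI [5] reduce the number of weight versions by updating less often. FRESCO [6] projects the updates. These three methods change the schedule or the optimizer, so our lower bounds do not cover them. Kosson et al. [7] predict weights for the *forward* pass, and observe that predicting too far can help against gradient delay.

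**Convergence without stashing.** Wu et al. [8] prove stochastic convergence for uncorrected pipelines. Lee and Lee [6] do so for a soft version of FRESCO, using perturbation bounds of Kong et al. [9]. These analyses control the magnitude of the gradient error. We use its sign. To our knowledge, no earlier guarantee for mismatched passes allows a step size independent of the sensitivity $\Delta$.

**Tools from other fields.** The telescoping identity behind Lemma 1 is classical. It underlies the Itoh–Abe discrete gradient [10] and monotonic methods in optimal control [11], which also change parameters during the backward sweep. Perturbing weights uphill resembles sharpness-aware minimization [12], although that method needs a second forward and backward pass. Our upper bound is a passivity argument [13]. Our lower bounds adapt the idea of string instability from vehicle platoons [14].

## 2 Preliminaries

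We write $|\cdot|$ for the Euclidean or operator norm, and $\|x\|^2=\sum_{t\ge0}|x_t|^2$ for a sequence.

### 2.1 Model of Pipelined Backpropagation

**Networks.** A network with $L$ layers maps data $x_0$ to a loss by
$$x_i=\phi_i\big(A_i(w_i,x_{i-1})\big),\qquad f(w)=\ell(x_L).$$
Each $A_i$ is affine in either argument when the other is fixed. Each $\phi_i$ is differentiable and has no parameters, and $\ell$ is convex and differentiable. This covers dense and convolutional layers, skip connections, normalization and attention.

The forward pass uses weights $u$ and saves the activations $x_i$ and the Jacobians $J_i$ of the $\phi_i$. The backward pass uses weights $v$:
$$\delta_L=\nabla\ell(x_L),\qquad \nabla_i f(u,v)=\partial_wA_i(x_{i-1})^\top J_i^\top\delta_i,\qquad \delta_{i-1}=\partial_xA_i(v_i)^\top J_i^\top\delta_i .$$
Thus $\nabla f(u,u)=\nabla f(u)$, and $\nabla_if(u,v)$ depends on $v_j$ only for $j>i$.

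**Delay.** Layer $i$ has an integer delay $\tau_i\ge0$, and $\tau=\max_i\tau_i\ge1$. Training starts from rest, so $w_t=w_0$ for $t\le0$ and $d_t=0$ for $t<0$. For $t\ge0$,
$$u_{t,i}=w_{t-\tau_i,i},\qquad g_t=\nabla f(u_t,v_t),\qquad d_t=\alpha g_t,\qquad w_{t+1}=w_t-d_t .$$
There is one microbatch per update. All layers share the step size $\alpha$, as they do in PipeMare once its rescheduling phase ends. The *fine-grained pipeline* of [1] has $P=L$ stages and $\tau_i=2(P-i)+1$.

### 2.2 Correction Methods

A *linear rule* chooses the backward weights as
$$v_{t,i}=w_{t,i}+\sum_{j\ge0}k_{i,j}\,d_{t-j,i},\tag{1}$$
with absolutely summable real coefficients. The term $j=0$ is well defined, because layer $i$ knows its own gradient before it needs $v_{t,i}$.

The rule's *overshoot* is $m_i=\sum_jk_{i,j}-\tau_i$. At constant velocity, the backward weights are $m_i$ steps older than the forward weights.

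**PipeDream.** Weight stashing has $k_{i,j}=1$ for $1\le j\le\tau_i$, and zero otherwise. It gives $v_t=u_t$.

**PipeMare.** Technique T2 of [1] has $k_{i,0}=0$ and $k_{i,j}=\tau_i(1-\gamma_i)\gamma_i^{j-1}$ for $j\ge1$, where $\gamma_i=D^{1/\tau_i}$. For $D<1$ its overshoot is zero. Setting $D=1$ gives no correction.

**Memoryless rules.** These have $k_{i,j}=0$ for all $j\ge1$. They keep no history.

## 3 Recoil

We first identify the constraint that the chain rule places on $\nabla f(u,v)$, and then design a rule around it. Proofs are in Appendix A.

### 3.1 Discrepancy is one-sided

**The problem.** The analogue of PipeMare's sensitivity for a network is a constant $\Delta$ such that
$$|\nabla f(u,v)-\nabla f(u)|\le\Delta|v-u|.\tag{2}$$
Every layer receives errors from all the layers above it, so $\Delta$ can greatly exceed the curvature.

**The theory.** Replace each $\phi_i$ by its first-order expansion at the input it receives under weights $u$. Let $f_u$ be the loss of the resulting *tangent network*. It agrees with $f$ to first order at $u$. For affine activations $f_u=f$. For ReLU activations, $f_u=f$ wherever the activation pattern is that of $u$.

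**Lemma 1.** *For all $u$ and $v$,*
$$\langle\nabla f(u,v),\,v-u\rangle\le f_u(v)-f(u).$$

We say that a network has *curvature at most $\lambda$* if $\nabla f$ is $\lambda$-Lipschitz and, for all $u,v$,
$$f_u(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\tfrac\lambda2|v-u|^2.$$
When $f_u=f$, the second condition follows from the first. Lemma 1 now gives
$$\langle\nabla f(u,v)-\nabla f(u),\,v-u\rangle\le\tfrac\lambda2|v-u|^2.\tag{3}$$

For linearized ReLU networks, Lemma 1 leads to a complete description. A *quadratic network* is a pair $(H,B)$ in which $H\succeq0$, the matrix $B$ is strictly block upper triangular, and $B+B^\top\preceq H$. It defines
$$f(w)=\tfrac12w^\top Hw,\qquad \nabla f(u,v)=Hu+B(v-u).$$

**Lemma 2.**

*(a) Consider a local minimizer at which $\ell$ is $C^2$ and every $\phi_i$ is locally affine. The linearization of $\nabla f(u,v)$ there is a quadratic network.*

*(b) Every quadratic network is realized exactly by a network with identity activations. Its curvature is $|H|$.*

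*(c) Every quadratic network has $|B|\le2L|H|$.*

The linear growth in (c) occurs. Let $U$ be the matrix with ones strictly above the diagonal and zeros elsewhere. Then $(H,B)=(\lambda I,-\lambda U)$ is a quadratic network with $|B|\ge\lambda(L-1)/2$. So the constant in (2) can be of order $L\lambda$, while the constant in (3) stays at $\lambda/2$.

### 3.2 Overshooting the forward weights

**The problem.** By (3), a large gradient error cannot point along $v-u$, but it can point against it. Without correction, $v_t-u_t$ points roughly along $-g_t$, so such an error amplifies the gradient. T2 makes $v_t-u_t$ smaller but does not control its direction. We want $v_t-u_t$ to correlate positively with $g_t$ on every trajectory, so that the error acts as friction.

**The technique.**

**Recoil:** *Fix $m>0$. When the error signal reaches layer $i$, first compute $g_{t,i}$. Then pass the signal on through the weights*
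$$v_{t,i}=w_{t,i}+(\tau_i+m)\,\alpha\,g_{t,i}.$$

This can be done in place. The layer adds $(\tau_i+m)d_{t,i}$ to its weights, propagates the signal, and subtracts $(\tau_i+m+1)d_{t,i}$.

**The theory.** Let $F=f(w_0)-\inf f$, which we assume is finite.

**Theorem 1.** *Let $0<m\le\tau+1$ and $\Gamma=\frac{(\tau+m)(\tau+m+1)}{2m}$. If $\alpha\lambda\Gamma<1$, then on every network of curvature at most $\lambda$, Recoil satisfies*
$$\|g\|^2\le\frac{F}{\alpha(1-\alpha\lambda\Gamma)},\qquad \|v-u\|^2\le\frac{\alpha\,m(m+2\tau)F}{1-\alpha\lambda\Gamma}.$$
*Consequently $\nabla f(w_t)\to0$ whenever (2) holds with some finite $\Delta$.*

The choice $m=\sqrt{\tau(\tau+1)}$ minimizes $\Gamma$. It aims about twice as far back as the forward weights, and the condition becomes
$$\alpha\lambda<a^*(\tau):=2\big(\sqrt{\tau+1}-\sqrt\tau\big)^2,\qquad\text{where}\quad \frac1{2\tau+1}<a^*(\tau)<\frac1{2\tau}.$$

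When $B=0$, the backward weights have no effect. By Lemma 1 of [1], no correction, including stashing, can then exceed
$$\alpha\lambda=2\sin\frac{\pi}{4\tau+2}<\frac{\pi}{2\tau+1}<\pi\,a^*(\tau).$$
Discarding every weight copy thus costs less than a factor $\pi$ in step size.

### 3.3 Speed of convergence

**The problem.** Friction can slow training, so a large stable step size does not by itself imply fast progress. Define the *cost* of a run as
$$\mathcal C=\frac1F\sum_{t\ge0}|\nabla f(u_t)|^2 .$$
A run of cost $\mathcal C$ reaches $|\nabla f(u_t)|^2\le\varepsilon$ within $\lceil\mathcal CF/\varepsilon\rceil$ steps. Stashing achieves cost $O(\lambda\tau)$.

**The theory.** A smaller overshoot trades step size for less friction.

**Theorem 2.** *Suppose the network has curvature at most $\lambda$ and satisfies (2) with $\Delta\ge\lambda$. Run Recoil with $m=r\tau$ and $\alpha=r/(6\lambda\tau)$.*

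*(a) With $r=(\lambda/\Delta)^{2/3}$, the cost is at most $20\,\tau\lambda^{1/3}\Delta^{2/3}$.*

*(b) On a quadratic network, with $r=(\lambda/\Delta)^{1/2}$, the cost is at most $24\,\tau\sqrt{\lambda\Delta}$. Taking $\Delta=2L\lambda$ gives cost at most $34\,\lambda\tau\sqrt L$ on every quadratic network with $H\preceq\lambda I$.*

## 4 Comparison with Other Corrections

Fix $\lambda$ and the delays. Call $\alpha$ *safe* for a rule if the iterates stay bounded from every $w_0$, on every quadratic network with $0\prec H\preceq\lambda I$. A rule's *worst-case cost* is the supremum of $\mathcal C$ over the same runs. Table 1 summarizes the results, and proofs are in Appendix B.

| Method | Extra copies in layer $i$ | Safe $\alpha\lambda\tau$ | Worst-case cost $/\,\lambda\tau$ |
|---|---|---|---|
| PipeDream | $\tau_i$ | at most $\pi/2$ | $O(1)$ |
| No correction | 0 | $O(\log P/P)$ | $\Omega(P/\log P)$ |
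| PipeMare T2, fixed $D$ | 1 | $O(\log P/P)$ | $\Omega(P/\log P)$ |
| **Recoil** | **0** | $1/2-o(1)$ | $O(\sqrt P)$ |
| Any memoryless rule | 0 | at most $1/2+o(1)$ | $\Omega(\sqrt{P/\log P})$ |

*Table 1: The fine-grained pipeline as $P\to\infty$. Recoil's two entries use the tunings of Theorems 1 and 2 respectively.*

### 4.1 End-to-end comparison

**Theorem 3.** *Fix $D\in(0,1]$. In the fine-grained pipeline, every safe step size for T2 satisfies*
$$\alpha=O\Big(\frac{\log P}{P\lambda\tau}\Big).$$
*At every step size, its worst-case cost is $\Omega(\lambda\tau P/\log P)$. The constants depend only on $D$.*

The mechanism is that each layer slightly amplifies oscillations of the error signal at some frequency. These gains multiply along the backward pass, and a Hessian coupling between the first and last layers closes the loop. The same mechanism limits all memoryless rules, even with a separate coefficient for each layer.

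**Theorem 4.**

*(a) For each $\varepsilon\in(0,1)$ there is an $n_0(\varepsilon)$ with the following property. If at least $n_0$ layers have delays in $[\sigma,2\sigma]$, where $\sigma\ge1$, then no memoryless rule has a safe step size with $\alpha\lambda\ge(1+\varepsilon)^2a^*(\sigma)$.*

*(b) If $n$ layers have delay at least $\tau/2$ and $n$ is large enough, then every memoryless rule, at every step size, has worst-case cost $\Omega\big(\lambda\tau\sqrt{n/\log n}\big)$.*

Taking $\sigma=\tau$, with many layers in the first stage, shows that $a^*(\tau)/\lambda$ is exactly the best depth-independent threshold. Taking $\sigma=\tau-2n_0$ shows that it is also asymptotically exact for the fine-grained pipeline.

### 4.2 Ablation study

Recoil differs from T2 in two ways: it uses the gradient just computed, and it overshoots. Extra buffers cannot replace either ingredient unless they reproduce the forward weights exactly.

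**Theorem 5.** *Fix $\tau\ge1$ and coefficients $(k_j)$ other than those of stashing. Suppose some $\alpha>0$ is safe for arbitrarily many layers that all use this delay and these coefficients. Then*
$$k_0>0\qquad\text{and}\qquad\sum_jk_j>\tau.$$

Thus, among rules shared by the layers, stashing is the only one with a depth-independent step size that uses past updates alone. It is also the only one that recovers the forward weights at constant velocity.

## 5 Conclusion

The error from mismatched forward and backward weights has a one-sided bound, and a correction can exploit this by overshooting. Recoil does so with no stored weights, and attains the exact step size limit for memoryless rules.

These are worst-case results, and we report no experiments. Our hard networks have a Gauss–Newton matrix $H-B-B^\top$ much larger than their Hessian. At the other extreme, a minimizer with zero residual has $B=0$, and all rules have the same linearization there. Our upper bounds assume a global curvature bound, saved activations and plain gradient steps. With minibatch noise we prove stability (Appendix A.3), but not convergence. Extending Recoil to that setting, and to momentum, remains open.

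## A Supplementary material for Section 3

### A.1 Proof of Lemma 1

Let $\tilde x_i$ be the activations of the tangent network under weights $v$. Since $A_i$ is affine in each argument,
$$\begin{aligned}\tilde x_i-x_i&=J_i\big[A_i(v_i,\tilde x_{i-1})-A_i(u_i,x_{i-1})\big]\\&=J_i\big[\partial_xA_i(v_i)(\tilde x_{i-1}-x_{i-1})+\partial_wA_i(x_{i-1})(v_i-u_i)\big].\end{aligned}$$
Taking the inner product with $\delta_i$ gives
$$\langle\delta_i,\tilde x_i-x_i\rangle=\langle\delta_{i-1},\tilde x_{i-1}-x_{i-1}\rangle+\langle\nabla_if(u,v),v_i-u_i\rangle .$$
Sum over $i$, using $\tilde x_0=x_0$. Convexity of $\ell$ then gives
$$\langle\nabla f(u,v),v-u\rangle=\langle\nabla\ell(x_L),\tilde x_L-x_L\rangle\le f_u(v)-f(u).\qquad\square$$

### A.2 Proof of Lemma 2

(a) Let $H$ be the Hessian at the minimizer, and let $B=\partial_v\nabla f(u,v)$ there. The backward recursion makes $B$ strictly block upper triangular. Differentiating $\nabla f(w,w)=\nabla f(w)$ shows that the derivative in $u$ is $H-B$. Now apply Lemma 1 with $u$ equal to the minimizer, where $f_u=f$ locally. The second-order terms give $e^\top Be\le\frac12e^\top He$ for all $e$.

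(b) Put $G=H-B-B^\top\succeq0$. The activation consists of a scalar $y_0$ and a vector $y=(y_1,\dots,y_L)$, both initially zero. Layer $i$ adds $\sum_{j<i}y_j^\top B_{ji}w_i$ to $y_0$ and sets $y_i=w_i$. With the convex loss $\ell=y_0+\frac12y^\top Gy$, we get $f(w)=\frac12w^\top Hw$. The backward pass returns $Gu+B^\top u+Bv=Hu+B(v-u)$.

(c) The matrix $G$ is positive semidefinite and has the same diagonal blocks as $H$. So each block of $G$ has norm at most $|H|$. For $i<j$, the block $B_{ij}=H_{ij}-G_{ij}$ has norm at most $2|H|$, and the claim follows. $\square$

### A.3 Proof of Theorem 1

Put $\kappa=\tau+m$ and $e_t=v_t-u_t$, so that
$$e_{t,i}=(\tau_i+m)d_{t,i}-\sum_{l=1}^{\tau_i}d_{t-l,i}.\tag{4}$$
By (3),
$$\alpha^{-1}\langle d_t,e_t\rangle\le\langle\nabla f(u_t),e_t\rangle+\tfrac\lambda2|e_t|^2.\tag{5}$$

**Removing boundary terms.** Fix a horizon $t_0$. Keep $d_t$ for $t<t_0$. For $t\ge t_0$, redefine
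$$d_{t,i}=\frac1{\tau_i+m}\sum_{l=1}^{\tau_i}d_{t-l,i}.$$
Define $w$, $u$ and $e$ from this sequence as before. Then $e_t=0$ for $t\ge t_0$, so (5) holds for every $t$. Because $m>0$, the sequence $d_t$ decays geometrically. Hence $u_t$ converges, and all the sums below are finite. Let $X=\sum_t\langle d_t,e_t\rangle$.

**The discrepancy correlates with the update.** By (4), the $i$th block of $\kappa d-e$ is a sum of $\tau$ copies of the $i$th block of $d$, some of them shifted in time. So $\|e-\kappa d\|\le\tau\|d\|$. Cauchy–Schwarz gives
$$m\|d\|^2\le X\le(m+2\tau)\|d\|^2.\tag{6}$$
Expanding $\|e-\kappa d\|^2\le\tau^2\|d\|^2$, and then using (6), gives
$$\|e\|^2\le2\kappa X-m(m+2\tau)\|d\|^2\le(m+2\tau)X.\tag{7}$$

**The gradient term telescopes.** Define
$$q_{t,i}=\sum_{l=1}^{\tau_i}(m+\tau_i+1-l)\,d_{t-l,i},\qquad S=m\tau+\tfrac12\tau(\tau+1).$$
We have $u_{t,i}-u_{t+1,i}=d_{t-\tau_i,i}$, so $\sum_t|u_t-u_{t+1}|^2=\|d\|^2$. Comparing coefficients with (4), and using the triangle inequality,
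$$e_t=m(u_t-u_{t+1})+q_{t+1}-q_t,\qquad q_0=0,\qquad\|q\|\le S\|d\|.\tag{8}$$
Smoothness gives
$$\sum_t\langle\nabla f(u_t),u_t-u_{t+1}\rangle\le F+\tfrac\lambda2\|d\|^2.$$
Summation by parts gives
$$\sum_t\langle\nabla f(u_t),q_{t+1}-q_t\rangle=\sum_t\langle\nabla f(u_t)-\nabla f(u_{t+1}),q_{t+1}\rangle\le\lambda S\|d\|^2 .$$

**Combining the bounds.** Sum (5) over $t$. Insert these two estimates and the first inequality of (7):
$$\begin{aligned}\frac X\alpha&\le mF+\lambda\kappa X+\lambda\Big(\frac m2+S-\frac{m(m+2\tau)}2\Big)\|d\|^2\\&=mF+\lambda\kappa X+\frac{\lambda\kappa(\tau+1-m)}2\|d\|^2\\&\le mF+\lambda\Gamma X.\end{aligned}$$
The last step uses $m\le\tau+1$ and (6). Hence $X\le\alpha mF/(1-\alpha\lambda\Gamma)$. Now (6) and (7) give both claimed bounds for the sums over $t<t_0$, and we let $t_0\to\infty$.

Finally, (2) gives $|\nabla f(u_t)|\le|g_t|+\Delta|e_t|\to0$, and $u_t-w_t\to0$ because $d_t\to0$. $\square$

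**Minibatch noise.** Suppose step $t$ uses a loss $f_t$ that satisfies (3), and let $\eta_t=\nabla f_t(u_t)-\nabla f(u_t)$. Then (5) gains the term $\langle\eta_t,e_t\rangle$. By (7), these terms sum to at most $\|\eta\|\sqrt{(m+2\tau)X}$. Solving the resulting quadratic inequality gives, over any finite horizon,
$$\|g\|\le\sqrt{\frac F{\alpha(1-\alpha\lambda\Gamma)}}+\frac{\sqrt{1+2\tau/m}}{1-\alpha\lambda\Gamma}\,\|\eta\|.$$

### A.4 Proof of Theorem 2

Since $r\le1$, we have $\Gamma\le3\tau/r$ and so $\alpha\lambda\Gamma\le\frac12$. Put $Y^2=2F/\alpha=12\lambda\tau F/r$. Theorem 1 gives
$$\|g\|\le Y,\qquad\|e\|\le\frac{\sqrt3\,r^{3/2}}{6\lambda}\,Y.$$

(a) By (2), $\|\nabla f(u)\|\le\|g\|+\Delta\|e\|\le(1+\sqrt3/6)Y$. The claim follows because $12(1+\sqrt3/6)^2<20$.

(b) The sequences $d$, $q$ and $Hu=g-Be$ are square summable. Substitute (8) and sum by parts:
$$\begin{aligned}\|Hu\|^2&=\sum_t\langle Hu_t,\,g_t-mB(u_t-u_{t+1})\rangle-\sum_t\langle H(u_t-u_{t+1}),Bq_{t+1}\rangle\\&\le(1+\alpha m\Delta)\,Y\|Hu\|+\alpha^2\lambda\Delta S\,Y^2.\end{aligned}$$
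Here $\alpha m\Delta=\frac16$. Also $S\le2\tau^2$, so $\alpha^2\lambda\Delta S\le\frac2{36}$. Therefore $\|Hu\|\le\frac{7+\sqrt2}6Y\le\sqrt2\,Y$. $\square$

For comparison, under stashing $g_t=\nabla f(u_t)$. Summing the smoothness inequality for $f(w_{t+1})$ and using $\|u-w\|\le\tau\|d\|$ gives $\alpha\big(1-\alpha\lambda(\tau+\frac12)\big)\|g\|^2\le F$. This is the standard $O(\lambda\tau)$ cost in Table 1.

## B Supplementary material for Section 4

Write $\hat x(z)=\sum_{t\ge0}x_tz^{-t}$. For a linear rule, define
$$K_i(z)=\sum_jk_{i,j}z^{-j},\qquad E_i(z)=K_i(z)-\sum_{l=1}^{\tau_i}z^{-l}.$$
These functions are continuous on $|z|\ge1$, and $E_i(1)=m_i$. Let $E=\operatorname{diag}(E_i)$ and $Z=\operatorname{diag}(z^{-\tau_i})$. A bounded run on a quadratic network satisfies, for $|z|>1$,
$$(z-1)\hat u=zw_0-Z\hat d,\qquad \hat d/\alpha=H\hat u+BE\hat d.\tag{9}$$
Eliminating $\hat u$ gives
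$$M(z)\hat d=\alpha zHw_0,\qquad M(z)=(z-1)(I-\alpha BE)+\alpha HZ .$$
Suppose $H\succ0$ and $M(z)$ is singular at some $|z|>1$. Then this equation has no solution for almost every $w_0$, so $\alpha$ is not safe.

Each construction below uses a subset of the layers, relabeled $1,\dots,n$ in order. The remaining layers are decoupled, have Hessian $\lambda I$, and start at zero.

### B.1 An unstable chain

For $a>0$, define
$$\chi_i=z-1+az^{-\tau_i},\qquad V_i=1-(z-1)K_i=z^{-\tau_i}-(z-1)E_i.$$
The *gain* of layer $i$ is
$$T_i=\frac{z-1+aV_i}{\chi_i}=1-\frac{a(z-1)E_i}{\chi_i}.$$

**Lemma 3.** *Let $n\ge3$, $0<\varepsilon<1$ and $(1+\varepsilon)a\le\alpha\lambda$. Let $|z|\ge1$ be a point at which no $\chi_i$ vanishes, and put*
$$Q=\frac{az^{-\tau_1}}{\chi_1}(1-T_n)\prod_{1<i<n}T_i,\qquad Q'=\frac{a^2z^{-\tau_1}V_n}{\chi_1\chi_n}.$$
*If $\varepsilon|Q|>1+|Q'|$, then $\alpha$ is not safe.*

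*Proof.* By continuity, we may assume $|z|>1$. Give each layer two real weights, regarded as one complex number. The dynamics below are complex linear, so (9) still applies.

Let $h=a/\alpha$, and let $C$ be the matrix whose only nonzero entry is $C_{1n}=1$. For a complex number $\zeta$ with $|\zeta|<\varepsilon$, set
$$H=h(I+\bar\zeta C+\zeta C^\top),\qquad B=h(-U+\bar\zeta C).$$
Then $0\prec H\preceq\lambda I$ and $H-B-B^*=h\mathbf 1\mathbf 1^\top\succeq0$. So the real form of $(H,B)$ is a quadratic network.

We solve $M(z)\xi=0$ with $\xi_1=1$. Put $s_i=\sum_{j>i}(1-T_j)\chi_j\xi_j$. The rows of the equation are as follows.

- Row $n$ is $\chi_n\xi_n=-a\zeta z^{-\tau_1}$.
- For $1<i<n$, row $i$ is $\chi_i\xi_i=-s_i$, which gives $s_{i-1}=T_is_i$.
- Row 1 is $\chi_1+s_1+a\bar\zeta V_n\xi_n=0$.

Rows $n,\dots,2$ determine $\xi_n,\dots,\xi_2$. Row 1 then becomes
$$1=Q\zeta+Q'|\zeta|^2.$$
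The function $|Q|\varrho-|1-Q'\varrho^2|$ is negative at $\varrho=0$ and positive at $\varrho=\varepsilon$. Choose a zero $\varrho$ between them. Then $\zeta=(1-Q'\varrho^2)/Q$ has modulus $\varrho$ and solves the equation. $\square$

For memoryless rules we write $\kappa_i=k_{i,0}$, so that $m_i=\kappa_i-\tau_i$.

**Lemma 4.** *Consider a memoryless rule, with $n$, $\varepsilon$ and $a$ as in Lemma 3. Let $0<\theta\le a\le1$ and $\psi>0$. Suppose that each of the $n$ layers satisfies $\theta\tau_i\le\frac12$ and*
$$\psi_i:=a\kappa_i(\kappa_i+1)-2m_i-\theta^2\tau_i^3\ge\psi.$$
*Put $\rho=\big(1+\theta^2\psi/(16a)\big)^{1/2}$. If $\varepsilon(\rho-1)\rho^{n-3}>56$, then $\alpha$ is not safe.*

*Proof.* Take $z=e^{\mathrm i\theta}$. Since $z-1+aV_i=a+(1-a\kappa_i)(z-1)$, expanding gives
$$\begin{aligned}|z-1+aV_i|^2&=a^2+|z-1|^2\big[(1-a\kappa_i)^2-a(1-a\kappa_i)\big],\\ |\chi_i|^2&=a^2+|z-1|^2\Big[1-a-2a\sum_{l=1}^{\tau_i}\cos l\theta\Big].\end{aligned}$$
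Because $2\sum_l\cos l\theta\ge2\tau_i-\theta^2\tau_i^3$, the first quantity exceeds the second by at least $a|z-1|^2\psi$.

The hypotheses give $\theta/2\le|z-1|\le a$ and $|\chi_i|\le2a$. They also give $\operatorname{Re}\chi_i\ge a\cos\frac12-\theta^2/2\ge a/3$. Hence $|T_i|\ge\rho$. From $aV_n=T_n\chi_n-(z-1)$ we get $|V_n|\le3|T_n|$. It follows that
$$1+|Q'|\le28|T_n|,\qquad|Q|\ge\tfrac12|T_n|(\rho-1)\rho^{n-3},$$
and Lemma 3 applies. $\square$

### B.2 A slow mode

**Lemma 5.** *Every linear rule has worst-case cost at least $1/\alpha$. If $n$ layers have overshoot at least $m\ge0$, its worst-case cost is at least $1/\alpha+\lambda m(n-1)/2$.*

*Proof.* Assume the worst-case cost $\mathcal C$ is finite. Use $n$ scalar layers, with $n=1$ for the first claim. For $0<\mu<\lambda$ and $p=\mathbf 1/\sqrt n$, set
$$H=\lambda(I-pp^\top)+\mu pp^\top,\qquad B=-\lambda U,\qquad w_0=p.$$
Then $H-B-B^\top=(\lambda(n-1)+\mu)pp^\top\succeq0$ and $F=\mu/2$. Let
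$$R=\frac1\alpha-p^\top BE(1)p=\frac1\alpha+\frac\lambda n\sum_{j=1}^n(j-1)m_j.$$
It suffices to show that $\mathcal C\ge R$.

Take $z=1+\mu/R$ and let $\mu\to0$. Cauchy–Schwarz gives
$$|H\hat u(z)|^2\le\frac{\mathcal CF}{1-z^{-2}}=(1+o(1))\frac{\mathcal CR}4.$$
So both $y=p^\top H\hat u=\mu p^\top\hat u$ and the component of $\hat u$ orthogonal to $p$ stay bounded. The first equation of (9) then gives $\hat d=(1-y/R)p+o(1)$. Pairing the second equation with $p$ gives $R(1-y/R)=y+o(1)$. Thus $y\to R/2$, and $R^2/4\le\mathcal CR/4$. $\square$

### B.3 Proof of Theorem 3

For T2, $K_i(z)=\tau_i(1-\gamma_i)/(z-\gamma_i)$. Put $\beta=\log(1/D)$. Fix $s$ with $\operatorname{Re}s>0$, and set $z=e^{s/\tau}$. As $P\to\infty$, uniformly over layers with $x=\tau_i/\tau\in[\frac12,1]$,
$$\frac{E_i(z)}\tau=x\,\nu(xs)+o(1),\qquad\text{where}\quad \nu(s)=\frac\beta{s+\beta}-\frac{1-e^{-s}}s .$$
On the imaginary axis,
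$$\operatorname{Re}\nu(\mathrm i\omega)=\frac{\beta^2}{\beta^2+\omega^2}-\frac{\sin\omega}\omega,$$
which is negative when $\sin\omega=1$ and $\omega>\beta^2$. By continuity, we can fix $s$ with $\operatorname{Re}s>0$ and $b\in(0,\frac12)$, depending only on $D$, such that $\operatorname{Re}[x\nu(xs)]\le-2b$ for all $x\in[1-b,1]$.

The first $n=\lfloor bP\rfloor$ layers have $x$ in this range. Set $c=3\log P/(b^2P)$ and $a=c/\tau$. Then $\chi_i=(z-1)(1+O(c))$, so
$$T_i=1-c\big(x\nu(xs)+o(1)\big).$$
For large $P$ this gives $\operatorname{Re}T_i\ge1+bc$. Also $|a/\chi_i|=\Theta(c)$, $|z^{-\tau_1}|=\Theta(1)$ and $V_n=O(1)$. Therefore
$$|Q|\ge\Omega(c^2)(1+bc)^{n-2}\ge P^{1-o(1)},\qquad|Q'|=O(c^2).$$
Lemma 3 with $\varepsilon=\frac12$ shows that every safe step size has $\alpha\lambda\tau<\frac32c$. For such step sizes, Lemma 5 gives the cost bound. An unsafe step size has infinite worst-case cost, since $H\succ0$. $\square$

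### B.4 Proof of Theorem 4

(a) Set $a=(1+\varepsilon)a^*(\sigma)$ and $\theta=\sqrt\varepsilon/(14\sigma)$. Then $\theta<\frac1{3\sigma}<a<\frac1\sigma$ and $\theta\tau_i\le\frac17$. For every real $\kappa$,
$$a^*(\sigma)\,\kappa(\kappa+1)\ge2(\kappa-\sigma),$$
because the difference of the two sides has discriminant $(a^*-2)^2-8a^*\sigma=0$. Also $m_i\le\kappa_i-\sigma$. There are two cases.

- If $\kappa_i\ge\sigma/2$, then $a\kappa_i(\kappa_i+1)-2m_i\ge\varepsilon a^*\sigma^2/4\ge\varepsilon\sigma/12$.
- If $\kappa_i<\sigma/2$, the same expression is at least $\sigma-\frac14\ge\varepsilon\sigma/12$.

Since $\theta^2\tau_i^3\le8\varepsilon\sigma/196<\varepsilon\sigma/24$, we may take $\psi=\varepsilon\sigma/24$ in Lemma 4. Then $\rho^2\ge1+10^{-5}\varepsilon^2$. So the lemma applies once $n$ exceeds a bound depending only on $\varepsilon$.

(b) Put $c=100\sqrt{\log n/n}$, with $n$ large enough that $c\le1/64$. If $\alpha\lambda\tau<2c$, the first part of Lemma 5 gives the claim. If at least $n/2$ of the layers have $m_i>c\tau/64$, the second part gives it.

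Otherwise $\alpha\lambda\tau\ge2c$, and at least $n/2$ of the layers have $m_i\le c\tau/64$. Apply Lemma 4 to these layers with $a=\theta=c/\tau$ and $\varepsilon=\frac12$.

- If $\kappa_i\ge\tau/4$, then $\psi_i\ge c\tau/16-c\tau/32-c^2\tau\ge c\tau/64$.
- If $\kappa_i<\tau/4$, then $m_i<-\tau/4$, so $\psi_i\ge\tau/2-a/4-c^2\tau\ge c\tau/64$.

Thus we may take $\rho^2=1+c^2/1024$, which gives
$$(\rho-1)\rho^{n/2-3}=n^{10^4/4096-1+o(1)}\to\infty.$$
So $\alpha$ is not safe, and the worst-case cost is infinite. $\square$

### B.5 Proof of Theorem 5

Take $a=\alpha\lambda/2$ and $\varepsilon=\frac12$. All layers have the same $\chi$, $E$ and gain $T$. Suppose $|T(z)|>1$ at some $|z|>1$ with $\chi(z)\ne0$. Then $|Q|\to\infty$ as $n\to\infty$, while $Q'$ stays fixed. By Lemma 3, this contradicts safety.

Hence $|T|\le1$. Its singularities are therefore removable, and $T$ is analytic on $\{|z|>1\}\cup\{\infty\}$, with $T(\infty)=1-ak_0$.

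The function $\operatorname{Re}(1-T)$ is harmonic and nonnegative on this region. If it vanished at $\infty$, it would vanish everywhere. Then $|T|\le1$ would force $T\equiv1$, and so $E\equiv0$, which is stashing. Therefore $k_0>0$.

For real $x>1$, Harnack's inequality gives
$$\frac{a(x-1)E(x)}{\chi(x)}=1-T(x)\ge\frac{x-1}{x+1}\,ak_0 .$$
Divide by $x-1$ and let $x\downarrow1$. Since $\chi(1)=a$, we obtain
$$\sum_jk_j-\tau=E(1)\ge\frac{ak_0}2>0.\qquad\square$$
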